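\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hX}{\hat{\mathbb{X}}}
\newcommand{\bZ}{\bar{\mathbb{Z}}}
\newcommand{\bU}{\bar{\mathbb{U}}}
\newcommand{\hx}{\hat{x}}
\newcommand{\bz}{\bar{z}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\inter}{int}

\begin{document}

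\title{A short stability proof for Plug-and-Play Model Predictive Control based on robust control invariant sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the decentralized predictive controller of Riverso, Farina and Ferrari-Trecate for state-coupled linear subsystems with polytopic constraints. Their main theorem says that, if the local design succeeds for every subsystem, then the origin is asymptotically stable and every initially feasible trajectory converges to it without violating the constraints. We give an elementary, self-contained proof under the same hypotheses. It rests on a single inclusion, by which the margin built into the design places the next state in a tube that is thinner by a fixed factor. Used at full scale, the inclusion gives feasibility and finite-time entry into the product of the tube sections. Used at smaller scales, it gives stability and geometric convergence. Neither continuity nor homogeneity of the tube feedback is needed, so the result holds for every selection of the on-line optimizers. The proof also covers the distributed implementation of the scheme.
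\end{abstract}

\section{Introduction}
\label{sec:intro}

Plants made of many interacting units are often controlled by local regulators, because gathering all measurements and models in one place is impractical. When states and inputs are constrained, Model Predictive Control (MPC) is a natural choice for these regulators \cite{Mayne2000,Scattolini2009}. Tube MPC \cite{Mayne2005,RakovicMayne2005} lets each of them regard its neighbors as a bounded disturbance. By itself, however, tube MPC only brings each state towards a set around the origin. Convergence to the origin is a property of the whole network and calls for a further argument.

In the Plug-and-Play (PnP) scheme of \cite{RFF2013}, this argument is supplied by a small-gain condition on linear feedback gains. In \cite{RFF}, Riverso, Farina and Ferrari-Trecate build the tubes from the Robust Control Invariant (RCI) sets of Rakovi\'c and Bari\'c \cite{RakovicBaric2010}, so that both the tube sections and the tube feedback are obtained by Linear Programming (LP). Their Theorem~1 states that success of the local designs is enough for asymptotic stability of the network. The tube feedback is now nonlinear, and the proof is fairly long. It writes the closed loop as a vanishing perturbation of the system driven by the tube feedback alone, bounds the perturbation through the theory of parametric LP, and propagates scaled sets by means of support functions and Minkowski differences. The extension to a class of nonlinear plants in \cite{RBFP} adapts the same argument. We are not aware of an essentially different proof.

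Related results concern other controllers. Families of scaled local sets are studied in \cite{RKF2010} through a comparison system for the scaling factors. Hernandez, Baldivieso and Trodden \cite{HBT2017} observe that a product of admissible tube sections is invariant for the network, and argue from this that the collective closed-loop matrix is stable. Their reasoning is brief, but it is specific to linear tube feedback. In the RCI-based schemes of \cite[Assumption~10]{BHT2017} and \cite[Assumption~7]{BT2020}, stability of the network under the tube feedback is a hypothesis.

We prove Theorem~1 of \cite{RFF} in full. We keep its outline, in which the state first enters the product of the tube sections and then shrinks to zero, and we simplify the argument in three respects. First, the tube feedback is evaluated only at the error to which it is actually applied. No perturbation term arises, and no regularity of the feedback is required. Second, the design margin is converted into a contraction factor at the outset, after which finite-time entry takes one line. Third, the same inclusion, with one scaling factor for all subsystems, yields both convergence and Lyapunov stability.

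The other ingredients are known: the invariance computation of \cite{RakovicBaric2010}, the shifted-sequence argument of MPC \cite{Mayne2000}, optimality of the zero nominal trajectory inside the tube section \cite{Mayne2005}, and the use of contractive sets to certify stability \cite{BlanchiniMiani2008}. Everything we need from them is proved below.

Sections~\ref{sec:model} and~\ref{sec:main} recall the controller and its synthesis, and the latter ends with the theorem. Section~\ref{sec:dis} treats the distributed implementation and Section~\ref{sec:concl} concludes. The proof, which takes about a page, is in Appendix~\ref{sec:proof}.

\medskip
\textbf{Notation.} The integers from $a$ to $b$ are denoted by $a:b$, and $B_\omega(0)$ is the open ball of radius $\omega$ about the origin. For sets $P$ and $Q$ we write $P\oplus Q=\{p+q:p\in P,\ q\in Q\}$ and $P\ominus Q=\{x:x\oplus Q\subseteq P\}$, identifying a point with a singleton. We will use two elementary facts about a convex set $P$ containing the origin: $aP\subseteq bP$ and $aP\oplus bP=(a+b)P$ whenever $0\le a\le b$.

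\section{Decentralized tube-based MPC of coupled subsystems}
\label{sec:model}

The setting of this section and the next is that of \cite{RFF}. For $i\in\MM=1:M$, subsystem $i$ has state $x_i\in\R^{n_i}$, input $u_i\in\R^{m_i}$ and dynamics
\begin{equation}
\label{eq:sub}
x_i(t+1)=A_{ii}x_i(t)+B_iu_i(t)+w_i(t),\qquad w_i(t)=\sum_{j\in\NN_i}A_{ij}x_j(t),
\end{equation}
where $\NN_i=\{j\ne i:A_{ij}\neq0\}$ collects its predecessors. The constraints are $x_i\in\X_i$ and $u_i\in\U_i$. We write $\xx$ and $\uu$ for the stacked vectors, and set $\X=\prod_i\X_i$, $\U=\prod_i\U_i$ and $\W_i=\bigoplus_{j\in\NN_i}A_{ij}\X_j$. An empty Minkowski sum is $\{0\}$.

\begin{assum}
\label{ass:ctrb}
Each pair $(A_{ii},B_i)$ is controllable.\hfill$\blacksquare$
\end{assum}

\begin{assum}
\label{ass:sets}
Each $\X_i$ and each $\U_i$ is a compact convex polytope having the origin as an interior point.\hfill$\blacksquare$
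\end{assum}

Controller $i$ uses a tube section $\Z_i$, a tube feedback $\bk_i$ and tightened sets $\hX_i$, $\V_i$, all constructed in Section~\ref{sec:main}. It also uses a horizon $N_i\ge1$, a nonempty terminal set $\hX_{f_i}$, and nonnegative stage and terminal costs $\ell_i$ and $V_{f_i}$. We call \emph{plan} a nominal trajectory $p=(\hx_i(0:N_i),v_i(0:N_i-1))$ such that
\[
\hx_i(k+1)=A_{ii}\hx_i(k)+B_iv_i(k),\qquad \hx_i(k)\in\hX_i,\qquad v_i(k)\in\V_i\qquad(k\in0:N_i-1)
\]
and $\hx_i(N_i)\in\hX_{f_i}$. Its \emph{first pair} is $(\hx_i(0),v_i(0))$ and its cost is
\[
J_i(p)=\sum_{k=0}^{N_i-1}\ell_i(\hx_i(k),v_i(k))+V_{f_i}(\hx_i(N_i)).
\]
At time $t$ the controller solves
\begin{equation}
\label{eq:mpc}
\min\{J_i(p):\ p\text{ is a plan},\ x_i(t)-\hx_i(0)\in\Z_i\}.
\end{equation}
Denoting the entries of an optimal plan by $\hx_i(k|t)$ and $v_i(k|t)$, it applies
\begin{equation}
\label{eq:law}
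\CC_i:\qquad u_i(t)=v_i(0|t)+\bk_i(z_i(t)),\qquad z_i(t)=x_i(t)-\hx_i(0|t).
\end{equation}
As in \cite{RFF}, this definition presupposes that the minimum in \eqref{eq:mpc} is attained when the problem is feasible. The costs and the terminal set obey the usual conditions \cite[Assumption~4]{RFF}.

\begin{assum}
\label{ass:mpc}
For each $i\in\MM$ there are a $\mathcal K_\infty$ function $\mathcal B_i$ and a map $\kappa_i^{aux}$ with the following properties.
\begin{enumerate}[(i)]
\item $\ell_i(0,0)=0$, and $\ell_i(\hx,v)\ge\mathcal B_i(\|(\hx,v)\|)$ for all $(\hx,v)$.
\item $\hX_{f_i}\subseteq\hX_i$. Moreover, if $\hx\in\hX_{f_i}$, $v=\kappa_i^{aux}(\hx)$ and $\hx^+=A_{ii}\hx+B_iv$, then $v\in\V_i$, $\hx^+\in\hX_{f_i}$ and $V_{f_i}(\hx^+)+\ell_i(\hx,v)\le V_{f_i}(\hx)$.\hfill$\blacksquare$
\end{enumerate}
\end{assum}

\section{Decentralized synthesis and closed-loop stability}
\label{sec:main}

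The tube section is parametrized as in \cite{RakovicBaric2010} by a scalar $\alpha_i\in[0,1)$ and by points $\bz_i^{(s,f)}\in\R^{n_i}$, $s\in0:k_i$, and $\bu_i^{(s,f)}\in\R^{m_i}$, $s\in0:k_i-1$. Here $f\in1:q_i$, and all points with $f=1$ are zero. For fixed $s$, let $\bZ_i^s$ and $\bU_i^s$ be the convex hulls of the points $\bz_i^{(s,f)}$ and $\bu_i^{(s,f)}$, respectively, and put
\begin{equation}
\label{eq:Z}
\Z_i=\frac1{1-\alpha_i}\bigoplus_{s=0}^{k_i-1}\bZ_i^s,\qquad
\U_{z_i}=\frac1{1-\alpha_i}\bigoplus_{s=0}^{k_i-1}\bU_i^s,\qquad
\Z=\prod_{i\in\MM}\Z_i .
\end{equation}
The design conditions are
\begin{subequations}
\begin{align}
&\W_i\oplus B_{\omega_i}(0)\subseteq\bZ_i^0&&\text{for some }\omega_i>0,\label{eq:margin}\\
&\bz_i^{(s+1,f)}=A_{ii}\bz_i^{(s,f)}+B_i\bu_i^{(s,f)}&&s\in0:k_i-1,\ f\in1:q_i,\label{eq:chain}\\
&\bZ_i^{k_i}\subseteq\alpha_i\bZ_i^0,\label{eq:return}\\
&\Z_i\subseteq\inter\X_i,\quad\U_{z_i}\subseteq\inter\U_i.\label{eq:adm}
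\end{align}
\end{subequations}
Conditions \eqref{eq:chain}--\eqref{eq:adm} are the geometric form of the affine constraints $\Theta_i$ of \cite{RFF}. There, \eqref{eq:return} is imposed by writing each $\bz_i^{(k_i,f)}$ as a nonnegative combination of the points $\bz_i^{(0,\cdot)}$ with total weight at most $\alpha_i$. Condition \eqref{eq:adm} is imposed by asking, through slack variables, that $\sum_{s<k_i}\max_fc^T\bz_i^{(s,f)}<(1-\alpha_i)d$ for each inequality $c^Tx\le d$ defining $\X_i$, and likewise for $\U_i$. Algorithm~\ref{alg:design} is therefore a restatement of Algorithm~1 of \cite{RFF}.

\begin{algorithm}[ht]
\caption{Local synthesis of $\CC_i$ \cite{RFF}}
\label{alg:design}
\begin{enumerate}[1)]
\item Take $k_i$ no smaller than the controllability index of $(A_{ii},B_i)$, and take $\bZ_i^0\subset\X_i$ satisfying \eqref{eq:margin}.
\item Find $\alpha_i$ and the remaining points satisfying \eqref{eq:chain}--\eqref{eq:adm} by LP. If there are none, the design fails.
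\item Form $\Z_i$ and $\U_{z_i}$ by \eqref{eq:Z}, and set $\hX_i=\X_i\ominus\Z_i$ and $\V_i=\U_i\ominus\U_{z_i}$.
\item Select $\ell_i$, $V_{f_i}$ and $\hX_{f_i}$ so that Assumption~\ref{ass:mpc} holds.
\end{enumerate}
\end{algorithm}

To evaluate the tube feedback at $z\in\Z_i$, one solves the LP problem
\begin{equation}
\label{eq:lp}
\min_{\mu\ge0,\ \beta\ge0}\Big\{\mu:\ \sum_{f=1}^{q_i}\beta^{(s,f)}=\mu\ \ (s\in0:k_i-1),\quad
z=\frac1{1-\alpha_i}\sum_{s=0}^{k_i-1}\sum_{f=1}^{q_i}\beta^{(s,f)}\bz_i^{(s,f)}\Big\}
\end{equation}
and uses an optimal $\beta$ in
\begin{equation}
\label{eq:kappa}
\bk_i(z)=\frac1{1-\alpha_i}\sum_{s=0}^{k_i-1}\sum_{f=1}^{q_i}\beta^{(s,f)}\bu_i^{(s,f)}.
\end{equation}

\begin{defi}
We denote by $\X_i^N$ the set of states in $\X_i$ at which \eqref{eq:mpc} is feasible, and we call $\X^N=\prod_i\X_i^N$ the feasibility region.
\end{defi}

\begin{thm}
\label{thm:main}
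Suppose that Assumptions~\ref{ass:ctrb} and~\ref{ass:sets} hold and that Algorithm~\ref{alg:design} succeeds for every $i\in\MM$. Then the closed loop \eqref{eq:sub}, \eqref{eq:law} has an asymptotically stable equilibrium at the origin. Every trajectory starting in $\X^N$ converges to it and satisfies $\xx(t)\in\X$ and $\uu(t)\in\U$ for all $t\ge0$.

Moreover, every such trajectory enters $\Z$ in finite time, and there is $\lambda\in(0,1)$ such that
\begin{equation}
\label{eq:contract}
\xx(t)\in r\Z\ \Longrightarrow\ \xx(t+1)\in\lambda r\Z\qquad\text{for all }r\in[0,1].
\end{equation}
These statements hold whichever optimizers of \eqref{eq:mpc} and \eqref{eq:lp} are selected at each time.\hfill$\blacksquare$
\end{thm}

The first paragraph is Theorem~1 of \cite{RFF}. Both paragraphs are proved in Appendix~\ref{sec:proof}.

\begin{rmk}
In \cite{RFF}, entry into $\Z$ is obtained by comparing $\bk_i(x_i-\hx_i)$ with $\bk_i(x_i)$. This calls for a Lipschitz selection of the optimizers of \eqref{eq:lp} and for estimates on an enlarged copy of $\Z$. Here entry is read off from $x_i(t+1)\in\hx_i(1|t)\oplus\lambda\Z_i$ with $\lambda<1$. An inclusion of this shape, with an unspecified positive factor, is mentioned in \cite[Section~3.3]{RFF} when $\bk_i$ is introduced, but it is not used in the stability proof. Of the four lemmas of \cite{RFF}, those on support functions, on eroded polytopes and on homogeneity are not needed. What remains of the fourth is the computation leading to \eqref{eq:inv} below.
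\end{rmk}

\section{Distributed implementation of the local controllers}
\label{sec:dis}

If subsystem $i$ receives the states of its predecessors, then it knows $w_i(t)$. The controller $\CC_i^{dis}$ of \cite[Section~5]{RFF} exploits this by applying $u_i(t)=v_i(0|t)+u_z$, where $u_z$ is optimal for the LP problem
\begin{equation}
\label{eq:dis}
\min_{\mu\ge0,\ u_z}\{\mu:\ A_{ii}z_i(t)+B_iu_z+w_i(t)\in\mu\Z_i,\quad v_i(0|t)+u_z\in\U_i\}.
\end{equation}
The report \cite{RFF} discusses the feasibility of this variant without stating a stability theorem for it.

\begin{prop}
Under the hypotheses of Theorem~\ref{thm:main}, its conclusions remain true if, at each time, an arbitrary set of subsystems uses $\CC_i^{dis}$ in place of $\CC_i$.\hfill$\blacksquare$
\end{prop}

\begin{proof}
The tube feedback enters the proof of Theorem~\ref{thm:main} only through \eqref{eq:key}. In the situation of \eqref{eq:key}, Lemma~\ref{lem:tube} shows that $(\mu,u_z)=(\lambda r,\bk_i(z_i(t)))$ is feasible for \eqref{eq:dis}. Hence every optimizer has $\mu\le\lambda r$, and \eqref{eq:key} holds for $\CC_i^{dis}$ too.
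\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that the stability theorem for the PnP scheme of \cite{RFF} follows from the standard decrease of the MPC cost and from one local inclusion. The contraction factor is determined by the design margins and the sizes of the tube sections. Since no regularity of the tube feedback is involved, an implementation may accept any optimizer returned by its LP solver, and may switch freely between the decentralized and the distributed controller.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The sets $\bZ_i^s$, $\bU_i^s$, $\Z_i$ and $\U_{z_i}$ are convex and bounded, and they contain the origin. Since $0\in\W_i$, \eqref{eq:margin} gives $B_{\omega_i}(0)\subseteq\bZ_i^0\subseteq\Z_i$, so $\Z_i$ is a neighborhood of the origin. Fix $\epsilon>0$ and $\lambda\in(0,1)$ such that
\begin{equation}
\label{eq:eps}
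\epsilon\Z_i\subseteq B_{\omega_i}(0)\quad\text{for all }i\in\MM,\qquad\lambda=\frac1{1+\epsilon}.
\end{equation}
We need one lemma on the tube feedback and one on the nominal problem. Both concern a single subsystem, so we omit the index $i$ in them and write $A$ for $A_{ii}$.

\begin{lem}
\label{lem:tube}
If $r\in[0,1]$, $z\in r\Z$ and $w\in r\W$, then $\bk(z)\in\U_z$ and $Az+B\bk(z)+w\in\lambda r\Z$.
\end{lem}

\begin{proof}
Since $z\in r\Z$, problem \eqref{eq:lp} is feasible with $\mu=r$. Every optimizer thus has $\sum_f\beta^{(s,f)}\le r$ for each $s$. By \eqref{eq:kappa} we get $\bk(z)\in r\U_z\subseteq\U_z$, and by \eqref{eq:chain}
\[
y:=Az+B\bk(z)=\frac1{1-\alpha}\sum_{s=0}^{k-1}\sum_{f=1}^q\beta^{(s,f)}\bz^{(s+1,f)}\in\frac r{1-\alpha}\bigoplus_{s=1}^k\bZ^s .
\]
By \eqref{eq:return}, $\bZ^k\oplus(1-\alpha)\bZ^0\subseteq\bZ^0$, and therefore
\begin{equation}
\label{eq:inv}
y\oplus r\bZ^0\subseteq r\Z .
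\end{equation}
Put $e=y+w$. From \eqref{eq:margin} and \eqref{eq:eps} we have $w\oplus\epsilon r\Z\subseteq r\bZ^0$, so \eqref{eq:inv} gives $e\oplus\epsilon r\Z\subseteq r\Z$. In particular $e\in r\Z$. But then $\epsilon e\in\epsilon r\Z$, and the same inclusion gives $e+\epsilon e\in r\Z$, that is, $e\in\lambda r\Z$.
\end{proof}

The \emph{shift} $\sigma p$ of a plan $p$ is obtained by deleting its first pair $(\hx(0),v(0))$ and appending one step of $\kappa^{aux}$. By Assumption~\ref{ass:mpc}(ii), $\sigma p$ is a plan and
\begin{equation}
\label{eq:shift}
J(\sigma p)\le J(p)-\ell(\hx(0),v(0)).
\end{equation}

\begin{lem}
\label{lem:plans}
\leavevmode
\begin{enumerate}[a)]
\item If plans $p_0,p_1,\dots$ satisfy $J(p_{t+1})\le J(\sigma p_t)$ for all $t$, then their first pairs tend to zero.
\item At every state in $\Z$, problem \eqref{eq:mpc} is feasible and its only optimizer is the zero plan.
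\end{enumerate}
\end{lem}

\begin{proof}
a) By \eqref{eq:shift}, the stage costs of the first pairs have sum at most $J(p_0)$. They therefore tend to zero, and so do the pairs, by Assumption~\ref{ass:mpc}(i).

b) This is immediate under the customary normalization $0\in\hX_f$, $V_f(0)=0$. Since Assumption~\ref{ass:mpc} does not list it, we argue without it. Plans exist, as one can follow $\kappa^{aux}$ from a point of $\hX_f$. For any plan $p$, part a) applies to $p_t=\sigma^tp$, so $\sigma^tp$ is feasible for \eqref{eq:mpc} at the state $0$ when $t$ is large. An optimizer $p^*$ at that state has $J(p^*)\le J(\sigma^tp)\le J(p)$, so it is cheapest among all plans. By \eqref{eq:shift}, a cheapest plan has zero first pair and its shift is again cheapest; hence it is identically zero. Thus the zero plan is the unique cheapest plan, and it is feasible at every state in $\Z$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

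\noindent We restore the indices. Let $\xx(t)\in\X^N$. Subtracting the nominal dynamics from \eqref{eq:sub} gives
\[
x_i(t+1)-\hx_i(1|t)=A_{ii}z_i(t)+B_i\bk_i(z_i(t))+w_i(t).
\]
Suppose that $\xx(t)\in r\X$ and $z_i(t)\in r\Z_i$ for some $r\in[0,1]$. Then $w_i(t)\in r\W_i$, so Lemma~\ref{lem:tube} and $\V_i\oplus\U_{z_i}\subseteq\U_i$ yield
\begin{equation}
\label{eq:key}
u_i(t)\in\U_i,\qquad x_i(t+1)\in\hx_i(1|t)\oplus\lambda r\Z_i .
\end{equation}

\paragraph{Step 1} Trajectories starting in $\X^N$ satisfy the constraints and enter $\Z$.

For any $\xx(t)\in\X^N$, \eqref{eq:key} applies with $r=1$. It shows that $\uu(t)\in\U$, that $x_i(t+1)\in\hX_i\oplus\Z_i\subseteq\X_i$, and that the shift of each optimal plan is feasible at time $t+1$. Hence $\xx(t+1)\in\X^N$, and by induction the constraints hold at all times. By optimality, Lemma~\ref{lem:plans}a) applies to the successive optimal plans, so $\hx_i(1|t)=A_{ii}\hx_i(0|t)+B_iv_i(0|t)\to0$. For all large $t$ and all $i$ we thus have $\hx_i(1|t)\in(1-\lambda)\Z_i$, and \eqref{eq:key} gives
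\[
x_i(t+1)\in(1-\lambda)\Z_i\oplus\lambda\Z_i=\Z_i .
\]

\paragraph{Step 2} Inside $\Z$ the state contracts.

Let $\xx(t)\in r\Z$ with $r\in[0,1]$. Then $\xx(t)\in r\X$ by \eqref{eq:adm}. By Lemma~\ref{lem:plans}b), $\xx(t)\in\X^N$ and all optimal plans are zero, so $z_i(t)=x_i(t)\in r\Z_i$. Now \eqref{eq:key} reads $\xx(t+1)\in\lambda r\Z$, which is \eqref{eq:contract}.

The sets $r\Z$, $0<r\le1$, are therefore invariant. They are neighborhoods of the origin whose diameters tend to zero with $r$, so the origin is a stable equilibrium. Finally, if $\xx(0)\in\X^N$, Step~1 provides $T$ with $\xx(T)\in\Z$. Then $\xx(T+t)\in\lambda^t\Z$ for all $t\ge0$, and $\xx(t)\to0$.\hfill$\square$

\end{document}
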